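# OPTIMAL MOMENT CONDITIONS IN THE LIMIT THEOREMS FOR STOPPING FUNCTIONALS OF AN α-MIXING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift method estimates $\mathbb E(F)$ by the averages $n^{-1}\sum_{k<n}F\circ\theta^k$. Let $F\in L^{2+\delta}$ be determined by a stationary α-mixing process up to a stopping time $T$. Ben Alaya and Pagès proved the Central Limit Theorem under Ibragimov's mixing condition when $T$ has a moment of order greater than $(2+\delta)/(1+\delta)$. We show that half of this exponent suffices, endpoint included, and that this is optimal. In particular, $T$ may have infinite mean. At the same time we weaken Ibragimov's condition to that of Doukhan, Massart and Rio, and we obtain Donsker's theorem and Strassen's law of the iterated logarithm under the same hypotheses. For independent innovations we find the best bound, in terms of $\mathbb E(T)$, for the ratio of the asymptotic variance to $\operatorname{Var}(F)$.

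*Keywords:* α-mixing process; stopping time; shift method; invariance principle; law of the iterated logarithm

*AMS Subject Classification:* Primary 60F05; 60F15; 60F17

## 1. Introduction and mathematical framework

The shift method, studied by Bouleau [4] and Ben Alaya [1], computes the expectation of a functional by averaging it over the shifts of one path. A functional that can be simulated reads the path only up to a stopping time. We ask how integrable this time must be for the usual rates of convergence to hold.

Let $(X_n)_{n\in\mathbb Z}$ be the canonical process on $(\mathbb R^d)^{\mathbb Z}$, let $\theta$ be the shift, and let $\mathbb P$ be a $\theta$-invariant probability. (A one-sided stationary process can always be extended to $\mathbb Z$.) Put $\mathcal F_m^n:=\sigma(X_k,\ m\le k\le n)$, $\mathcal G_n:=\mathcal F_n^\infty$, $\alpha(0):=1$ and
$$\alpha(n):=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal G_n\},\qquad n\ge1.$$
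Let $T$ be an a.s. finite stopping time of $(\mathcal F_0^n)_{n\ge0}$, and let $F\in L^2$ be $\mathcal F_T$-measurable. Write
$$F_k:=F\circ\theta^k,\qquad S_n:=\sum_{k=0}^{n-1}(F_k-\mathbb EF),\qquad \Gamma(F):=\sum_{k\in\mathbb Z}|\operatorname{Cov}(F,F_k)|.$$
When $\Gamma(F)<\infty$, put $\sigma^2(F):=\sum_{k\in\mathbb Z}\operatorname{Cov}(F,F_k)=\lim_n\mathbb E(S_n^2)/n$.

For $F\in L^{2+\delta}$, Ben Alaya and Pagès [2] obtained the following results.

1. Suppose that $\sum_n\alpha(n)^{\delta/(2+\delta)}<\infty$ (Ibragimov's condition) and that $T$ has a moment of order greater than $(2+\delta)/(1+\delta)$. Then $\Gamma(F)<\infty$, the Central Limit Theorem (CLT) holds, and $S_n=o(n^{1/2}(\log n)^{3/2+\varepsilon})$ a.s. For bounded $F$, it is enough that $\mathbb ET<\infty$.
2. The Law of the Iterated Logarithm (LIL) holds if $\delta\le2$, $\alpha(n)=o(n^{-168(1+2/\delta)})$, and $T$ has a moment of a certain order, always greater than 66.

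They left open the treatment of stopping functionals under the condition of Doukhan, Massart and Rio [9]. With $Q_Y(u):=\inf\{y\ge0:\mathbb P(|Y|>y)\le u\}$, this condition reads
$$\Lambda(F):=\sum_{k\ge0}\int_0^{\alpha(k)}Q_F^2(u)\,du<\infty.\tag{DMR}$$
For $F\in L^{2+\delta}$ it follows from Ibragimov's condition, by Hölder's inequality.

Our only other assumption does not involve the mixing rate. It is that, for some non-decreasing $w:\mathbb N\to[1,\infty)$,
$$K:=\sum_{k\ge0}\frac{\mathbb P(T\ge k)}{w(k)}<\infty\qquad\text{and}\qquad N(F):=\mathbb E\big(F^2w(T)\big)<\infty.\tag{ST}$$
**Under (DMR) and (ST) we prove that $\Gamma(F)<\infty$ and that the functional CLT and the functional LIL hold** (Theorems 2, 3 and 4).

To express (ST) through moments, let $2\le p\le\infty$ and $s:=p/(2p-2)$, with $s=1/2$ when $p=\infty$. The weight $w(k)=(k+1)^{1-s}$ gives $K\le s^{-1}\mathbb E(T+1)^s$. Hölder's inequality gives $N(F)\le\|F\|_p^2\,(\mathbb E(T+1)^s)^{1-2/p}$. So (ST) holds whenever
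$$F\in L^p\qquad\text{and}\qquad\mathbb E\big(T^{p/(2p-2)}\big)<\infty.\tag{1}$$
The moments required of $T$ compare as follows.

| Functional | CLT in [2] | CLT and LIL here |
|---|---|---|
| $F\in L^2$ | not covered | order $1$ |
| $F\in L^{2+\delta}$ | order $>\frac{2+\delta}{1+\delta}$ | order $\frac{2+\delta}{2(1+\delta)}$ |
| $F$ bounded | order $1$ | order $\frac12$ |

For every $p$, and every law of $T$ that violates (1), both limit theorems can fail, even with independent coordinates (Theorem 5). Condition (DMR) is known to be sharp already for $T=0$ and polynomial mixing rates [9, 14].

Some general theorems also apply to stopping functionals. The near-epoch dependence theorems [8, 11] require an $L^2$ approximation error $O(\ell^{-1/2-\varepsilon})$ by functions of $\ell$ coordinates. Approximating $F$ by $F\mathbf 1_{\{T<\ell\}}$ then calls for a moment of $T$ of order greater than $p/(p-2)$. The criterion of Dedecker and Rio [7], checked term by term in reversed time, leads to (DMR) with $\alpha(k)+\mathbb P(T>k)$ in place of $\alpha(k)$. Both routes force $\mathbb ET<\infty$.

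For independent coordinates one has
$$\|\mathbb E(F|\mathcal G_k)-\mathbb EF\|_2\le\mathbb P(T\ge k)^{1/2}\|F\mathbf 1_{\{T\ge k\}}\|_2.$$
In that special case, and for $p>2$, the CLT under (1) can also be deduced from the criterion of Maxwell and Woodroofe [10]. This bound uses independence, and it does not reach $p=2$. Two-sided windows over independent fields, which we do not treat, are studied in [5, 6]. In dimension one, the CLT of [5] assumes a moment of order greater than 2.

Section 2 collects the background. Section 3 bounds $\Gamma(F)$. Sections 4 and 5 prove the CLT and the LIL. Section 6 concerns independent innovations. It proves the optimality of (1) and gives a sharp estimate of $\sigma^2(F)/\operatorname{Var}(F)$, a ratio for which [2] noted the lack of a satisfactory bound.

Throughout, $C$ denotes a universal constant that may change from line to line. For real $x\ge0$ we set $\alpha(x):=\alpha(\lceil x\rceil)$, $w(x):=w(\lceil x\rceil)$ and
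$$\kappa(x):=\mathbb P(T\ge x)/w(x).$$
We often use that, for a non-increasing $f\ge0$ on $\mathbb N$ and an integer $c\ge1$,
$$\sum_{k\ge0}f(\lceil k/c\rceil)\le c\sum_{k\ge0} f(k),\qquad \sum_{j\ge0}2^jf(\lceil2^j/c\rceil)\le2c\sum_{k\ge0}f(k).$$

## 2. Some background

### 2.1. Quantile inequalities

Put $H(u):=\int_0^{u\wedge1}Q_F^2$. This function is concave and subadditive, and $\Lambda(F)=\sum_kH(\alpha(k))\ge\mathbb EF^2$. Let $\mathcal C$ be the class of random variables $Y$ such that $\int_0^uQ_Y^2\le H(u)$ for all $u\le1$. We have
$$\int_0^uQ_Y^2=\sup\{\mathbb E(Y^2h):0\le h\le1,\ \mathbb Eh\le u\}.$$
Hence $\mathcal C$ is convex and is stable under shifts and conditional expectations. If $Y\in\mathcal C$ and $|Y'|\le|Y|$, then $Y'\in\mathcal C$. Moreover, for $Y,Y'\in\mathcal C$ and any event $B$,
$$\mathbb E(|YY'|\mathbf 1_B)\le H(\mathbb P(B)).\tag{2}$$

If $Y$ is $\mathcal F_{-\infty}^m$-measurable and $Y'$ is $\mathcal G_{m+n}$-measurable, Rio's inequality [13] gives $|\operatorname{Cov}(Y,Y')|\le4\int_0^{\alpha(n)}Q_YQ_{Y'}$. When both variables are in $\mathcal C$, it follows that
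$$|\operatorname{Cov}(Y,Y')|\le4H(\alpha(n)).\tag{3}$$

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be σ-fields, one contained in $\mathcal F_{-\infty}^m$ and the other in $\mathcal G_{m+n}$. Let $Y\ge0$ be integrable and $\mathcal A$-measurable, and put $B:=\{\mathbb E(Y|\mathcal B)>2\mathbb EY\}$. Then*
$$\mathbb E(Y\mathbf 1_B)\le2\int_0^{\alpha(n)}Q_Y.$$
*If $Y,V\in\mathcal C$, then also $\mathbb E(|V|Y\mathbf 1_B)\le3H(\alpha(n))$.*

*Proof.* Write $a=\alpha(n)$. Since $\mathbb E(Y\mathbf 1_B)\ge2\,\mathbb EY\,\mathbb P(B)$,
$$\tfrac12\mathbb E(Y\mathbf 1_B)\le\operatorname{Cov}(Y,\mathbf 1_B)\le\int_0^\infty\min(a,\mathbb P(Y>y))\,dy=\int_0^aQ_Y.$$
For the second claim we may assume $a>0$. Splitting according to whether $|V|>Q_V(a)$, and using (2), gives the bound $H(a)+2Q_V(a)\int_0^aQ_Y\le3H(a)$. ∎

### 2.2. Limit theorems for α-mixing sequences

Let $s_n\in C[0,1]$ be the polygonal line with $s_n(k/n)=S_k$, and put $S_n^*:=\max_{k\le n}|S_k|=\|s_n\|_\infty$. Let $\mathbb B$ be a standard Brownian motion. Let $\mathcal S$ be Strassen's set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^1f'^2\le1$.

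**Theorem 1** ([9, 14]; see also [15]). *Let $(Y_k)$ be a centred, strictly stationary real sequence. Suppose that its mixing coefficients $\alpha'$ satisfy $\sum_{k\ge0}\int_0^{\alpha'(k)}Q_{Y_0}^2<\infty$. Put $\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)\ge0$, and form $s_n$ from the partial sums of $(Y_k)$. Then:*

(a) *$s_n/\sqrt n$ converges in law to $\sigma\mathbb B$ in $C[0,1]$;*

(b) *a.s., the sequence $s_n/\sqrt{2n\log\log n}$ is relatively compact in $C[0,1]$, with cluster set $\sigma\mathcal S$.*

*Application to cylindrical functions.* The functional $F^{[\ell]}:=F\mathbf 1_{\{T<\ell\}}$ is $\mathcal F_0^{\ell-1}$-measurable. Its shifts have mixing coefficients at most $\alpha((k-\ell)_+)$, and $F^{[\ell]}-\mathbb EF^{[\ell]}\in2\mathcal C$. So under (DMR), Theorem 1 applies to $F^{[\ell]}$, and $\Gamma(F^{[\ell]})<\infty$ by (3).

## 3. Summability of the covariances of stopping functionals

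**Theorem 2.** *Under (DMR) and (ST),*
$$\Gamma(F)\le C\big(\Lambda(F)+K\,N(F)\big).$$

We abbreviate $\Lambda=\Lambda(F)$ and $N=N(F)$, and call $[i,i+T\circ\theta^i]$ the *window* of $F_i$.

### 3.1. A decoupling length

We first construct a random distance beyond which the future can at most double the probability of a long window.

**Lemma 2.** *There is a $\mathcal G_0$-measurable variable $L\in\{1,2,\dots,\infty\}$ such that the indicators $\chi(k):=\mathbf 1_{\{L\le k\le4T\}}$, $k\ge1$, satisfy*
$$\mathbb E(\chi(k)|\mathcal G_k)\le2\,\mathbb P(T\ge k/8),\tag{4}$$
*and such that*
$$\mathbb E(F^2L)\le\sum_{k\ge0}H(\mathbb P(L>k))\le C\Lambda.\tag{5}$$

*Proof.* For $j\ge0$, let
$$A_j:=\{4T\ge2^j\}\in\mathcal F_0^{\lceil2^j/4\rceil-1},\qquad B_j:=A_j\cap\{\mathbb P(A_j|\mathcal G_{2^j})>2\mathbb P(A_j)\}.$$
Lemma 1 gives $\mathbb P(B_j)\le2\alpha(2^j/2)$. Set $L:=1\vee\sup_j2^{j+1}\mathbf 1_{B_j}$.

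If $2^j\le k<2^{j+1}$, then $\chi(k)\le\mathbf 1_{A_j\setminus B_j}$. Also $\mathbb P(A_j\setminus B_j|\mathcal G_{2^j})\le2\mathbb P(A_j)\le2\mathbb P(T\ge k/8)$. As $\mathcal G_k\subset\mathcal G_{2^j}$, this proves (4).

The first inequality in (5) follows from (2). By subadditivity of $H$, the series in (5) is at most $H(1)+\sum_j2^{j+2}H(\alpha(2^j/2))\le C\Lambda$. ∎

### 3.2. Pairs of long windows

For $k\ge0$, put
$$U(k):=|F|\mathbf 1_{\{4T\ge k\}},\qquad Y(k):=U(k)\circ\theta^k,\qquad a(k):=\mathbb EU(k).$$
By the Cauchy–Schwarz inequality,
$$a(k)^2\le N\kappa(k/4).\tag{6}$$

**Lemma 3.** *If $F=F^{[\ell]}$ for some $\ell$, then*
$$J:=\sum_{k\ge0}\mathbb E\big(U(k)Y(k)\big)\le C(\Lambda+KN).$$

*Proof.* For $k\ge1$, define
$$D(k):=\{\mathbb E(Y(k)|\mathcal F_0^{\lfloor3k/4\rfloor})\le2a(k)\},$$
$$\phi^0(k):=\mathbf 1_{\{4T\ge k\}}Y(k),\qquad\phi(k):=\chi(k)\mathbf 1_{D(k)}Y(k),\qquad\psi(k):=a(k)\mathbf 1_{\{4T\ge k\}}.$$
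These three sequences have only finitely many non-zero terms. We have
$$0\le\phi^0(k)-\phi(k)\le Y(k)\big(\mathbf 1_{\{L>k\}}+\mathbf 1_{D(k)^c}\big).$$
Put $\Delta:=\sum_k(\phi^0(k)-\phi(k))$. By (2), (5) and Lemma 1, every $V\in\mathcal C$ satisfies
$$\mathbb E(|V|\Delta)\le\sum_{k\ge1}\big(H(\mathbb P(L>k))+3H(\alpha(k/4))\big)\le C\Lambda.\tag{7}$$

Consider the bilinear form
$$\langle f,f'\rangle:=\sum_{k,l\ge1}\frac{\mathbb E(f(k)f'(l))}{w((k\vee l)/4)}.$$
It is positive semidefinite, because its kernel has the form $\min(c_k,c_l)$ with $c_k\ge0$. Let $x:=\langle\phi,\phi\rangle^{1/2}<\infty$. Where $\phi(k)\phi(l)\ne0$ we have $4T\ge k\vee l$, so $\mathbb E\big((\sum_k\phi(k))^2/w(T)\big)\le x^2$. Therefore
$$J=\mathbb EF^2+\mathbb E(|F|\Delta)+\mathbb E\Big(|F|\sum_k\phi(k)\Big)\le C\Lambda+\sqrt N\,x.\tag{8}$$

We now bound $x$ in terms of $J$. Write $T_k=T\circ\theta^k$. Then $x^2\le2(\Sigma_1+\Sigma_2)$, where
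$$\Sigma_1:=\sum_{1\le k\le l}\frac{\mathbb E(\phi(k)\phi(l)\mathbf 1_{\{4T_k\ge l-k\}})}{w(l/4)},\qquad\Sigma_2:=\sum_{1\le k\le l}\frac{\mathbb E(\phi(k)\phi(l)\mathbf 1_{\{4T_k<l-k\}})}{w(l/4)}.$$
In $\Sigma_1$, the integrand is at most $\chi(k)\cdot\big(U(l-k)Y(l-k)\big)\circ\theta^k$. Conditioning on $\mathcal G_k$ and using (4) gives
$$\Sigma_1\le2J\sum_k\kappa(k/8)\le16KJ.$$

In $\Sigma_2$, the integrand vanishes unless $k\le4T_k<l-k$. These inequalities imply $k<l/2$ and $k+T_k<5l/8$. Consequently the variable
$$Y(k)\mathbf 1_{\{4T_k<l-k\}}\mathbf 1_{\{4T\ge l\}}$$
is $\mathcal F_0^{\lfloor3l/4\rfloor}$-measurable. The integrand is at most this variable times $\mathbf 1_{D(l)}Y(l)$. By the definition of $D(l)$,
$$\Sigma_2\le2\sum_{k\le l}\frac{\mathbb E(\phi^0(k)\psi(l))}{w(l/4)}\le2\langle\phi,\psi\rangle+2\mathbb E(\Delta\Psi),\qquad\text{where }\Psi:=\sum_{l\ge1}\frac{\psi(l)}{w(l/4)}.$$
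Omitting null events, we can write $\Psi=\sum_l\kappa(l/4)\,\mathbb E(|F|\mid4T\ge l)\,\mathbf 1_{\{4T\ge l\}}$. Hence $\Psi/(4K)\in\mathcal C$, and (7) gives $\mathbb E(\Delta\Psi)\le CK\Lambda$. Next, by (6),
$$\langle\psi,\psi\rangle=\sum_{k,l}a(k)a(l)\,\kappa\Big(\frac{k\vee l}4\Big)\le\Big(\sum_ka(k)\kappa(k/4)^{1/2}\Big)^2\le16K^2N.$$
Thus $\langle\phi,\psi\rangle\le4K\sqrt N\,x$.

Together with (8), these bounds give $x^2\le CK(\Lambda+\sqrt N\,x)$. So $x\le C(\sqrt{K\Lambda}+K\sqrt N)$, and (8) yields the lemma. ∎

### 3.3. Proof of Theorem 2

Suppose first that $F=F^{[\ell]}$ for some $\ell$. Then $\Gamma^*:=\max_l\Gamma(F^{[l]})$ is finite, by Section 2.2. The lags $|k|\le1$ contribute at most $3\Lambda$ to $\Gamma(F)$.

Fix $j\ge0$. Put $I_j:=[2^{j+1},2^{j+2})$, $A:=\{T\ge2^j\}$, $F':=F\mathbf 1_{A^c}$ and $F'':=F\mathbf 1_A$. For $k\in I_j$,
$$\operatorname{Cov}(F,F_k)=\operatorname{Cov}(F',F_k)+\operatorname{Cov}(F'',F''\circ\theta^k)+\operatorname{Cov}(F'',F'\circ\theta^k).$$
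In absolute value, the first term is at most $4H(\alpha(2^j))$, and the second is at most $\mathbb E(U(k)Y(k))+a(k)^2$. By Lemma 3 and (6), these two terms contribute at most $C(\Lambda+KN)$ in total.

For the third term we use cancellation within $I_j$. With suitable signs $\epsilon_k=\pm1$,
$$\sum_{k\in I_j}|\operatorname{Cov}(F'',F'\circ\theta^k)|=\mathbb E(F\mathbf 1_AB),\qquad\text{where }B:=\sum_{k\in I_j}\epsilon_k(F'\circ\theta^k-\mathbb EF').$$
The variable $B$ is centred and $\mathcal F_{2^{j+1}}^{2^{j+3}-1}$-measurable. It satisfies $2^{-j-2}B\in\mathcal C$ and $\mathbb EB^2\le2^{j+1}\Gamma^*$.

Let $m(j):=\mathbb E(F|\mathcal F_0^{2^j-1})$ and $\partial(j):=m(j+3)-m(j)$. Then
$$\mathbb E(F\mathbf 1_AB)=\mathbb E(m(j)\mathbf 1_AB)+\mathbb E(\partial(j)\mathbf 1_AB).$$
Apply (3) to the first term. In the second, use $\mathbf 1_A\le\mathbf 1_{\{L>2^{j+1}\}}+\chi(2^{j+1})$, together with (2) and (4). This gives
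$$\mathbb E(F\mathbf 1_AB)\le C2^j\big(H(\alpha(2^j))+H(\mathbb P(L>2^{j+1}))\big)+2\|\partial(j)\|_2\big(2^j\,\mathbb P(T\ge2^j/4)\,\Gamma^*\big)^{1/2}.\tag{9}$$

Since $F'$ is $\mathcal F_0^{2^j-1}$-measurable,
$$\sum_{i\ge j}\|m(i+1)-m(i)\|_2^2\le\|F-m(j)\|_2^2\le\mathbb E(F^2\mathbf 1_{\{T\ge2^j\}}).$$
Summation by parts gives $\sum_jw(2^j)\|m(j+1)-m(j)\|_2^2\le N$, and therefore $\sum_jw(2^j)\|\partial(j)\|_2^2\le3N$. Also $\sum_j2^j\kappa(2^j/4)\le8K$. Summing (9) over $j$, with (5) and the Cauchy–Schwarz inequality, we obtain
$$\Gamma(F)\le C(\Lambda+KN)+C\sqrt{KN\Gamma^*}.$$
The same bound holds for each $\Gamma(F^{[l]})$, since truncation increases none of $\Lambda$, $N$ and $\Gamma^*$. It therefore bounds $\Gamma^*$, which gives $\Gamma^*\le C(\Lambda+KN)$.

For general $F$ we have $F^{[\ell]}\to F$ in $L^2$, and Fatou's lemma concludes the proof. ∎

*Remark.* We have $\Lambda(F-F^{[\ell]})\le\sum_kH(\alpha(k)\wedge\mathbb P(T\ge\ell))\to0$ and $N(F-F^{[\ell]})\to0$. Theorem 2 therefore gives
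$$|\sigma(F)-\sigma(F^{[\ell]})|^2\le\Gamma(F-F^{[\ell]})\longrightarrow0\qquad(\ell\to\infty).\tag{10}$$

## 4. A functional Central Limit Theorem for stopping functionals

**Theorem 3.** *Under (DMR) and (ST), $s_n/\sqrt n$ converges in law to $\sigma(F)\mathbb B$ in $C[0,1]$. In particular, $S_n/\sqrt n$ converges in law to $\mathcal N(0;\sigma^2(F))$.*

In view of (10), we need a maximal inequality. The difficulty is that $S_t$ is not known at time $t$, because many windows are still open. We show that, once a small part of $|F|$ has been discarded, the open windows carry a bounded total weight. We may assume $\mathbb E|F|>0$.

### 4.1. The weight of the open windows

For the variables $T,L,W,R,\Theta,Z$ and $g$, a subscript $i$ denotes composition with $\theta^i$.

**Lemma 4.** *For each sufficiently large $\lambda$, there are an integer $q\ge1$ and a decomposition $|F|=g+Z$, with $g,Z\ge0$, that have the following properties.*

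(i) *$g\le\lambda/q$ and $\mathbb E|F|\le2\lambda/q$.*

(ii) *Almost surely, $\sum_{i\le t}g_i\mathbf 1_{\{i+T_i\ge t\}}\le10\lambda$ for every $t\in\mathbb Z$.*

(iii) *The quantity $\omega(\lambda):=\lambda\,\mathbb EZ+\lambda^2\alpha(q)/q$ is summable along every sequence $(\lambda_m)$ with $\liminf\lambda_{m+1}/\lambda_m>1$. In particular, $\omega(\lambda)\to0$ as $\lambda\to\infty$.*

*Proof. Step 1: choice of $q$.* This step is the quantile truncation of [9, 14]. Let $u(k):=\alpha(k)\vee\mathbb P(L>k)$. By (5), $\sum_kH(u(k))<\infty$. Hence $u(k)\to0$, and $L$ is a.s. finite.

For $0\le v<1$, put $\nu(v):=\#\{k\ge0:u(k)>v\}\ge1$ and $\rho(v):=\nu(v)Q_F(v)$. The function $\rho$ is non-increasing, right-continuous, and finite on $(0,1)$. Moreover
$$\int_0^1\rho\,Q_F=\sum_kH(u(k))<\infty.$$
Set
$$v_\lambda:=\inf\{v:\rho(v)\le\lambda\},\qquad M:=Q_F(v_\lambda),\qquad q:=\lfloor\lambda/M\rfloor.$$
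As $\lambda\to\infty$, $v_\lambda\to0$ and $M\to\|F\|_\infty$. So $2M\ge\mathbb E|F|>0$ for large $\lambda$. From $\nu(v_\lambda)M\le\lambda$ we get $q\ge\nu(v_\lambda)\ge1$. Consequently $u(q)\le v_\lambda$ and $M\le\lambda/q\le2M$. It follows that
$$\mathbb E(|F|-M)_++Mu(q)\le\int_0^{v_\lambda}Q_F\le\int_0^1Q_F\mathbf 1_{\{\rho>\lambda\}}.\tag{11}$$

*Step 2: the decomposition.* Let $W$ be the least power of 2 that is at least $w(T)\vee L$. It is $\mathcal G_0$-measurable, and $\mathbb E(F^2W)<\infty$ by (ST) and (5). For $Y\ge0$, define
$$\mathcal KY:=\sum_{k\ge1}\frac{(\chi(k)Y)\circ\theta^{-k}}{w(k)}.$$
Suppose that $\mathbb E(Y|\mathcal G_0)\le c$. Since $\chi(k)$ is $\mathcal G_0$-measurable, (4) gives
$$\mathbb E(\mathcal KY|\mathcal G_0)=\sum_{k\ge1}\frac{\mathbb E(\chi(k)Y|\mathcal G_k)\circ\theta^{-k}}{w(k)}\le16Kc.$$
Put $R:=1+\mathcal K1$ and $\Theta:=1+\mathcal KR$. Then $\mathbb E(\Theta|\mathcal G_0)$ is bounded, so $\mathbb E(F^2W\Theta)<\infty$. Define
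$$g:=(|F|\wedge M)\,\mathbf 1_{\{L\le q\}}\,\mathbf 1_{\{|F|W\Theta\le\lambda\}},\qquad Z:=|F|-g.$$
Property (i) is clear. By (11),
$$\omega(\lambda)\le3\lambda\int_0^1Q_F\mathbf 1_{\{\rho>\lambda\}}+\lambda\,\mathbb E\big(|F|\mathbf 1_{\{|F|W\Theta>\lambda\}}\big).$$
For a sequence as in (iii), $\sum_m\lambda_m\mathbf 1_{\{y>\lambda_m\}}$ is at most a constant times $y$. Thus $\sum_m\omega(\lambda_m)$ is at most a constant times $\int\rho\,Q_F+\mathbb E(F^2W\Theta)$. This proves (iii).

*Step 3: proof of (ii).* This step is pathwise. Fix $t$, and let $\mathcal I$ be any finite set of indices $i\le t$ with $i+T_i\ge t$ and $g_i>0$. In particular, $L_i\le q$ on $\mathcal I$. For $\mathcal J\subset\mathcal I$, put $\mu(\mathcal J):=\sum_{i\in\mathcal J}1/W_i$.

If $i,j\in\mathcal I$ and $i+L_i\le j$, then $L_i\le j-i\le T_i$. So $\chi(j-i)\circ\theta^i=1$ and $w(j-i)\le W_i$. Hence, for $j\in\mathcal I$,
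$$R_j\ge1+\mu\{i\in\mathcal I:i+L_i\le j\},\qquad\Theta_j\ge1+\sum_{i\in\mathcal I,\ i+L_i\le j}\frac{R_i}{W_i}.\tag{12}$$

Partition $\mathcal I$ into classes according to the value of $W_i$. Call the class of value $2^b$ *small* if $2^b\le q$. For $h=0,1,2$, form $\mathcal I^h$ from $\mathcal I$ by deleting the $h2^b$ smallest elements of each small class of value $2^b$, or the whole class if it has fewer. We claim that, for $j\in\mathcal I$ and $h=0,1$,
$$\mu\{i\in\mathcal I^{h+1}:i\le j\}\le1+\mu\{i\in\mathcal I^h:i+L_i\le j\}.\tag{13}$$
Indeed, an index $i\le j$ with $i+L_i>j$ lies in $(j-(W_i\wedge q),\,j]$. A small class of value $2^b$ contains at most $2^b$ such indices. On the other hand, passing from $\mathcal I^h$ to $\mathcal I^{h+1}$ deletes $2^b$ of its indices $\le j$, or all of them. The remaining classes together contain at most $q$ such indices, and these have total mass at most 1. This proves (13).

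By (12) and (13) with $h=0$, we have $R_i\ge\mu\{i'\in\mathcal I^1:i'\le i\}$ for $i\in\mathcal I$. Now fix $j\in\mathcal I^2$, and put
$$\mathcal J:=\{i\in\mathcal I^1:i+L_i\le j\},\qquad y_j:=\mu\{i\in\mathcal I^2:i\le j\}.$$
By (12) again, and then (13) with $h=1$,
$$\Theta_j\ge1+\sum_{i,i'\in\mathcal J,\ i'\le i}\frac1{W_iW_{i'}}\ge1+\frac{\mu(\mathcal J)^2}2\ge\frac{(2+\mu(\mathcal J))^2}6\ge\frac{(1+y_j)^2}6.$$
We have $g_j\le\lambda/(W_j\Theta_j)$, and the successive increments of $y_j$ along $\mathcal I^2$ are $1/W_j$. Therefore
$$\sum_{j\in\mathcal I^2}g_j\le6\lambda\sum_{j\in\mathcal I^2}\frac{1/W_j}{(1+y_j)^2}\le6\lambda\int_0^\infty\frac{dy}{(1+y)^2}=6\lambda.$$
Finally, $\mathcal I\setminus\mathcal I^2$ has at most $2\sum_{2^b\le q}2^b\le4q$ elements. By (i), they contribute at most $4\lambda$. ∎

For integers $a\le t$, set
$$S(a,t):=\sum_{a\le i<t}(F_i-\mathbb EF),\qquad\hat S(a,t):=\sum_{a\le i<t}\big(F_i\mathbf 1_{\{i+T_i<t\}}-\mathbb EF\big),\qquad Z(a,t):=\sum_{a\le i<t}Z_i.$$
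The variable $\hat S(a,t)$ is $\mathcal F_a^t$-measurable. Lemma 4 gives
$$|S(a,t)-\hat S(a,t)|\le10\lambda+Z(a,t),\qquad|S(a,t)|\le\frac{3\lambda(t-a)}q+Z(a,t).\tag{14}$$

### 4.2. A maximal inequality

Let $t^+$ denote the least multiple of $q$ that is at least $t+q$. Thus $t^+-t<2q$. Stopping times refer to the filtration $(\mathcal F_0^t)_{t\ge0}$.

**Lemma 5.** *Let $n\ge2q$, and let $G_a\in\mathcal G_a$, $a\in q\mathbb N$, be events of probability at most $\beta$. Let $\tau_k$ be stopping times such that the $\tau_k^+$ are pairwise distinct. Let $B_k\in\mathcal F_{\tau_k}$ satisfy $B_k\subset\{\tau_k\le n\}$. Then*
$$\sum_k\mathbb P(B_k\cap G_{\tau_k^+})\le\beta\sum_k\mathbb P(B_k)+\frac{2n\,\omega(\lambda)}{\lambda^2}.$$

*Proof.* For $a\in q\mathbb N$, the union $E_a:=\bigcup_k(B_k\cap\{\tau_k^+=a\})$ is disjoint. It is empty unless $q\le a<n+2q$, and it belongs to $\mathcal F_0^{a-q}$. Hence $\mathbb P(E_a\cap G_a)\le\beta\,\mathbb P(E_a)+\alpha(q)$. Sum over the at most $2n/q$ relevant values of $a$. ∎

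In both applications below, $\lambda=O(\sqrt n)$. So $n\ge2q$ for large $n$, by Lemma 4(i).

**Proposition 1.** *Under (DMR) and (ST), for every $\varepsilon>0$,*
$$\limsup_n\mathbb P(S_n^*>31\varepsilon\sqrt n)\le2\Gamma(F)/\varepsilon^2.$$

*Proof.* We adapt Ottaviani's argument. Take $\lambda=\varepsilon\sqrt n$ and $\beta=\Gamma(F)/\varepsilon^2$, and put
$$\tau:=\inf\{t\ge0:|\hat S(0,t)|>20\lambda\},\qquad G_a:=\{|S(a\wedge n,n)|>\lambda\}.$$
Chebyshev's inequality gives $\mathbb P(G_a)\le\beta$. Markov's inequality gives $\mathbb P(Z(0,n)>\lambda)\le\omega(\lambda)/\varepsilon^2$.

Suppose that $Z(0,n)\le\lambda$ and $S_n^*>31\lambda$. By (14), we have $\tau\le n$, $|S_\tau|>9\lambda$ and $|S(\tau,\tau^+\wedge n)|\le7\lambda$. Hence $|S_{\tau^+\wedge n}|>2\lambda$, so either $G_0$ or $G_{\tau^+}$ occurs. Lemma 5, applied to the single stopping time $\tau$, now gives
$$\mathbb P(S_n^*>31\lambda)\le2\beta+3\omega(\lambda)/\varepsilon^2.$$
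Since $\omega(\lambda)\to0$, the proposition follows. ∎

*Proof of Theorem 3.* By Section 2.2, the theorem holds for each $F^{[\ell]}$. By (10), $\sigma(F^{[\ell]})\to\sigma(F)$. Proposition 1 applied to $F-F^{[\ell]}$, together with (10), shows that for every $\varepsilon>0$,
$$\lim_\ell\limsup_n\mathbb P\big(\|s_n(F)-s_n(F^{[\ell]})\|_\infty>\varepsilon\sqrt n\big)=0.$$
The standard approximation theorem for weak convergence [3, Theorem 4.2] concludes the proof. ∎

## 5. The law of the iterated logarithm

**Theorem 4.** *Under (DMR) and (ST), the sequence $s_n/\sqrt{2n\log\log n}$ is a.s. relatively compact in $C[0,1]$, with cluster set $\sigma(F)\mathcal S$. In particular, a.s.,*
$$\limsup_n\frac{S_n}{\sqrt{2n\log\log n}}=\sigma(F),\qquad\liminf_n\frac{S_n}{\sqrt{2n\log\log n}}=-\sigma(F).$$

The proof rests on the following bound.

**Proposition 2.** *Under (DMR) and (ST),*
$$\limsup_n\frac{S_n^*}{\sqrt{n\log\log n}}\le C\,\Gamma(F)^{1/2}\qquad\text{a.s.}$$

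*Proof.* We iterate Proposition 1 along stopping times, as in proofs of the John–Nirenberg inequality. Fix $\varepsilon>5\Gamma(F)^{1/2}$. For large $m$, put
$$n:=2^m,\qquad r:=\lceil\log m\rceil,\qquad b:=\lceil n/r\rceil,\qquad\lambda=\lambda_m:=\varepsilon\sqrt b.$$
Then $\lambda_{m+1}/\lambda_m\to\sqrt2$ and $n/\lambda^2\le r/\varepsilon^2$. Let
$$G_a:=\Big\{\max_{0\le t\le b}|\hat S(a,a+t)|>42\lambda\Big\}\in\mathcal G_a.$$
By (14), Proposition 1 and Lemma 4(iii), for large $m$,
$$\mathbb P(G_a)\le\mathbb P(S_b^*>31\lambda)+\mathbb P(Z(0,b)>\lambda)\le1/10.$$

Define stopping times by $\tau_0:=0$ and
$$\tau_{k+1}:=\min\{t>\tau_k^+:\ |\hat S(\tau_k^+,t)|>42\lambda\ \text{ or }\ t=\tau_k^++b\}.$$
For $\tau_k\le t\le\tau_{k+1}$, we claim that
$$|S(\tau_k,t)|\le61\lambda+Z(\tau_k,t).$$
If $t\le\tau_k^+$, this follows at once from (14). Otherwise, split the sum at $\tau_k^+$ and at $t-1$. By (14), the three pieces are bounded by $6\lambda$, $52\lambda$ and $3\lambda$, plus the corresponding sums of the $Z_i$. This proves the claim. Consequently
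$$S_n^*\le305\,r\lambda+Z(0,n)\qquad\text{on }\{\tau_{5r}>n\}.\tag{15}$$

It remains to bound $\mathbb P(\tau_{5r}\le n)$. Let $\xi_k$ be the indicator of $\{\tau_k\le n\}\cap G_{\tau_k^+}$. It is $\mathcal F_{\tau_{k+1}}$-measurable, because $G_{\tau_k^+}=\{|\hat S(\tau_k^+,\tau_{k+1})|>42\lambda\}$. Put
$$\eta_k:=\mathbb E(\xi_k|\mathcal F_{\tau_k}),\qquad\zeta:=\sum_{k<5r}(\eta_k-1/10)_+.$$
Lemma 5, with $B_k=\{\eta_k>1/10,\ \tau_k\le n\}$, gives $\mathbb E\zeta\le2r\,\omega(\lambda)/\varepsilon^2$. Also $\mathbb E(e^{\xi_k}|\mathcal F_{\tau_k})\le e^{2\eta_k}$, so
$$\mathbb E\exp\sum_{k<5r}(\xi_k-2\eta_k)\le1.$$

Suppose that $\tau_{5r}\le n$. Each $k<5r$ with $\xi_k=0$ then satisfies $\tau_{k+1}-\tau_k>b$. There are fewer than $r$ such indices, so $\sum_{k<5r}\xi_k\ge4r$. If moreover $\zeta\le r/2$, then $\sum_{k<5r}\eta_k\le r$, and the exponent above is at least $2r$. Markov's inequality gives
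$$\mathbb P(\tau_{5r}\le n)\le e^{-2r}+4\omega(\lambda)/\varepsilon^2.$$
Since $\mathbb P(Z(0,n)>r\lambda)\le\omega(\lambda)/\varepsilon^2$, it follows from (15) that
$$\mathbb P(S_{2^m}^*>306\,r\lambda_m)\le m^{-2}+5\omega(\lambda_m)/\varepsilon^2.$$
This is summable in $m$, by Lemma 4(iii). As $r\lambda_m\sim\varepsilon\sqrt{n\log\log n}$, the Borel–Cantelli lemma and the monotonicity of $S_n^*$ bound the upper limit by $C\varepsilon$. Let $\varepsilon\downarrow5\Gamma(F)^{1/2}$. ∎

*Proof of Theorem 4.* Almost surely, the conclusion holds for all the $F^{[\ell]}$ simultaneously. By Proposition 2, almost surely for all $\ell$,
$$\limsup_n\frac{\|s_n(F)-s_n(F^{[\ell]})\|_\infty}{\sqrt{2n\log\log n}}\le C\,\Gamma(F-F^{[\ell]})^{1/2}.$$
Let $\ell\to\infty$ and use (10). The distance from $s_n/\sqrt{2n\log\log n}$ to the compact set $\sigma(F)\mathcal S$ then tends to 0, and every point of this set is a cluster point. ∎

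*Application to Markov chains.* Consider a chain with invariant law $\pi$ and with $\alpha(n)=O(n^{-\gamma})$ under $\mathbb P_\pi$. Let $F\in L^{2+\delta}$ satisfy (1) with $p=2+\delta$. Then the LIL holds as soon as $\gamma>1+2/\delta$, under $\mathbb P_\pi$ and hence from $\pi$-almost every starting point. The corresponding threshold in [2] is $168(1+2/\delta)$.

## 6. Independent setting

In this section the $X_k$ are i.i.d., so (DMR) reduces to $F\in L^2$.

### 6.1. Optimality of the moment condition

**Theorem 5.** *Let $(V,\tau)$ be a random pair in $\mathbb R_+\times\mathbb N$ with $\mathbb EV^2<\infty$ and $\mathbb E(V\sqrt\tau)=\infty$. There exist an i.i.d. sequence in $\mathbb R^3$, a stopping time $T$ and a centred $\mathcal F_T$-measurable $F$ such that:*

(a) *$(|F|,T)$ has the law of $(V,\tau)$;*

(b) *no subsequence of $(S_n/\sqrt n)$ is tight;*

(c) *$\limsup_n|S_n|/\sqrt{n\log\log n}=\infty$ a.s.*

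*In particular, let $2\le p\le\infty$. Every law on $\mathbb N$ with infinite moment of order $p/(2p-2)$ is the law of $T$ in such an example with $F\in L^p$.*

*Proof.* Let $X_k=(V_k,\tau_k,\xi_k)$ be i.i.d., where $(V_k,\tau_k)$ has the given law and $\xi_k$ is an independent standard normal variable. Put
$$T:=\tau_0,\qquad F:=V_0\operatorname{sign}(\xi_0+\dots+\xi_T).$$
Then $F$ is centred and (a) holds. Fix $c>0$ and a sequence $r=r_n\in[1,\log n]$. We claim that, for large $n$,
$$P_n:=\mathbb P\big(|S_n|>c\sqrt{nr}\ \big|\ \mathcal G_{2n}\big)\ge e^{-2r}/9\qquad\text{a.s.}\tag{16}$$

Let $h:=\sqrt{r/n}$, and let $S_n'$ be the value of $S_n$ after $h$ is added to each of $\xi_0,\dots,\xi_{2n-1}$. Every $F_i$ is non-decreasing in the $\xi_k$. So, for $n\ge\ell$,
$$S_n'-S_n\ge\sum_{i=0}^{n-1}D\circ\theta^i,\qquad\text{where }D:=2V_0\mathbf 1_{\{T\le\ell,\ -(T+1)h<\xi_0+\dots+\xi_T<0\}}.$$
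For fixed $\ell$, as $n\to\infty$,
$$\mathbb ED/h\to\sqrt{2/\pi}\ \mathbb E\big(V\sqrt{\tau+1}\,\mathbf 1_{\{\tau\le\ell\}}\big),\qquad\mathbb ED^2=O(h).$$
Choose $\ell$ so that this limit exceeds $3c$. The sum $\sum_{i<n}D\circ\theta^i$ is independent of $\mathcal G_{2n}$. Its terms are $\ell$-dependent, so its variance is $O(nh)$. Since $nh=\sqrt{nr}\to\infty$, Chebyshev's inequality gives, for large $n$,
$$\mathbb P\big(S_n'-S_n>2c\sqrt{nr}\ \big|\ \mathcal G_{2n}\big)\ge2/3.$$

The translated Gaussian law has a density, with respect to the original one, whose second moment is $e^{2nh^2}=e^{2r}$. By the Cauchy–Schwarz inequality, $\mathbb P(|S_n'|>c\sqrt{nr}\mid\mathcal G_{2n})\le e^r\sqrt{P_n}$. Thus $2/3\le P_n+e^r\sqrt{P_n}\le2e^r\sqrt{P_n}$, which is (16).

Taking $r=1$ proves (b), since $c$ is arbitrary. For (c), take $r=\frac14\log\log n$ and $n=3^j$ with $j$ large. The event $E_j:=\{|S_{2n}-S_n|>c\sqrt{nr}\}$ belongs to $\mathcal G_{3^j}$. By (16) and stationarity,
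$$\mathbb P(E_j|\mathcal G_{3^{j+1}})\ge(j\log3)^{-1/2}/9.$$
These lower bounds have a divergent sum. Successive conditioning therefore gives $\mathbb P(\bigcap_{j\ge j_0}E_j^c)=0$ for every large $j_0$. So $E_j$ occurs infinitely often a.s., and (c) follows.

For the last assertion, let $p'$ be the exponent conjugate to $p$. The hypothesis says that $\sqrt\tau\notin L^{p'}$. By the converse of Hölder's inequality, there is a non-negative function $V$ of $\tau$ with $V\in L^p$ and $\mathbb E(V\sqrt\tau)=\infty$. ∎

### 6.2. Comparison with the Monte Carlo method

**Theorem 6.** *If the $X_k$ are i.i.d., $F\in L^2(\mathcal F_T)$ and $\mu:=\mathbb ET<\infty$, then*
$$\sigma^2(F)\le\Gamma(F)\le\big(\sqrt{1+\mu}+\sqrt\mu\big)^2\operatorname{Var}(F).$$
*For each $\mu$, no smaller constant bounds $\sigma^2(F)/\operatorname{Var}(F)$.*

*Proof.* The case $\mu=0$ is trivial, so assume $\mu>0$. Put $\mathcal H_k:=\mathcal F_{-k}^0$, and take $\mathcal H_{-1}$ and $\mathcal F_0^{-1}$ to be trivial. For $k\ge0$, let
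$$d_k:=\big(\mathbb E(F|\mathcal F_0^k)-\mathbb E(F|\mathcal F_0^{k-1})\big)\circ\theta^{-k},\qquad A_k:=\{T_{-k}\ge k\}\in\mathcal H_k.$$
Then $d_k$ is $\mathcal H_k$-measurable and vanishes off $A_k$, and $\sum_k\mathbb Ed_k^2=\operatorname{Var}(F)$. By independence and the orthogonality of martingale differences, $\operatorname{Cov}(F,F_k)=\sum_j\mathbb E(d_{j+k}d_j)$ for $k\ge0$. Hence $\Gamma(F)\le\|\sum_k|d_k|\|_2^2$.

Let $h\ge0$ be in $L^2$, and put $h_k:=\mathbb E(h|\mathcal H_k)$. Then
$$\mathbb E\Big(h\sum_k|d_k|\Big)\le\operatorname{Var}(F)^{1/2}\Big(\sum_k\mathbb E(h_k^2\mathbf 1_{A_k})\Big)^{1/2}.\tag{17}$$
We bound the last sum by the Bellman function argument used for the Carleson embedding theorem (see [12]).

Let $u_k:=\mathbb E(\sum_{j>k}\mathbf 1_{A_j}|\mathcal H_k)$. For $j>k\ge0$, the event $A_j$ is contained in $\{T_{-j}\ge j-k\}$, which is independent of $\mathcal H_k$. So $u_k\le\mu$ for $k\ge0$. Also $u_{k-1}=\mathbb E(u_k+\mathbf 1_{A_k}|\mathcal H_{k-1})$. For $c>0$, the function $(x,u)\mapsto x^2/(c+u)$ is convex on $u\ge0$. Hence
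$$\mathbb E\frac{h_{k-1}^2}{c+u_{k-1}}\le\mathbb E\frac{h_k^2}{c+u_k+\mathbf 1_{A_k}}\le\mathbb E\frac{h_k^2}{c+u_k}-\frac{\mathbb E(h_k^2\mathbf 1_{A_k})}{(c+\mu)(c+\mu+1)}.$$
Summing over $k$ and choosing $c=\sqrt{\mu(1+\mu)}$, we get
$$\sum_k\mathbb E(h_k^2\mathbf 1_{A_k})\le\frac{(c+\mu)(c+\mu+1)}c\,\mathbb Eh^2=\big(\sqrt{1+\mu}+\sqrt\mu\big)^2\mathbb Eh^2.$$
With (17), this proves the inequality by duality.

For sharpness, let $X_k$ be symmetric on $\{-1,0,1\}$, with $\mathbb P(X_k=0)=\varrho:=\mu/(1+\mu)$. Let $T:=\min\{k\ge0:X_k\ne0\}$, so that $\mathbb ET=\mu$. Put $F:=X_Tz^T$, where $1\le z<\varrho^{-1/2}$. On $\{T\ge k\}$ we have $F=z^kF_k$, while $F\mathbf 1_{\{T<k\}}$ is independent of $F_k$. So $\operatorname{Cov}(F,F_k)=(\varrho z)^k\operatorname{Var}(F)$. As $z\uparrow\varrho^{-1/2}$,
$$\frac{\sigma^2(F)}{\operatorname{Var}(F)}=\frac{1+\varrho z}{1-\varrho z}\longrightarrow\frac{1+\sqrt\varrho}{1-\sqrt\varrho}=\big(\sqrt{1+\mu}+\sqrt\mu\big)^2.\qquad∎$$

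*Remark.* The Monte Carlo method uses $1+\mu$ innovations per sample on average, whereas the shift method asymptotically uses one. For an equal number of innovations, the asymptotic variance of the shift method is therefore at most four times that of Monte Carlo. The factor four is optimal.

## 7. Conclusion

Under the Doukhan–Massart–Rio condition, a stopping functional in $L^p$ satisfies the functional CLT and the functional LIL as soon as its stopping time has a moment of order $p/(2p-2)$. This answers the question raised at the end of [2], and Theorem 5 shows that the moment condition cannot be weakened.

Beyond the $L^p$ scale, we do not claim that (ST) is necessary. Theorem 5 shows only that any sufficient condition on the joint law of $(|F|,T)$ must imply $\mathbb E(|F|\sqrt T)<\infty$.
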